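# Reweighted Linear Programming Discriminants with Dimension-Free Error Bounds for Independent Attributes

Claude

*Autonomous unpublished manuscript*

Linear programming (LP) became a tool of discriminant analysis largely because it requires no distributional model (Freed and Glover, 1981). Its objective, however, is a substitute. The user wants few misclassified points, and the integer program (IP) that counts them is NP-hard even to approximate within a constant factor (Arora et al., 1997).

Glover (1993) asked what LP solutions can say about the IP optimum in a global sense. He introduced a normalization under which the LP is a relaxation of the IP. He also suggested two ways to go further: "biased" normalizations that weight the points unequally, and a successive goal method that shifts attention to the points not yet well classified. Neither came with an error bound.

Error bounds that do not deteriorate with the number of attributes have since been obtained for Gaussian, log-concave and uniform binary data. Applications also contain rare indicators, skewed counts and heavy-tailed ratios, to which these results do not apply.

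We show here that independence of the attributes is enough, whatever their individual distributions. Let OPT be the least error rate of a hyperplane. For each fixed $\alpha>0$, a sequence of reweighted linear programs attains error $O(\mathrm{OPT}^{1-\alpha})+\epsilon$, in time polynomial in $1/\epsilon$ and the number of attributes. Group membership may depend on the attributes in any way, and no moments, densities or margins are assumed. The classifier is a vote among the solutions of these programs, so it need not be a hyperplane.

When the independent attributes are also standardized, subgaussian and rational-valued, we obtain a single hyperplane with error $O(\mathrm{OPT}\log(2/\mathrm{OPT}))+\epsilon$.

## THE DISCRIMINANT MODEL

An observation is a pair $(A,y)$. The vector $A=(A_1,\dots,A_n)$ lists the attributes, and $y$ is $-1$ in Group 1 and $+1$ in Group 2. Observations are drawn independently from an unknown population. Assumptions about $A$ always refer to the two groups pooled.

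A *score* is a function $g(A)=g_1(A_1)+\dots+g_n(A_n)$. It assigns $A$ to Group 2 if $g(A)>0$ and to Group 1 otherwise. A hyperplane corresponds to the score $Ax-b$, whose terms are monotone.

Let $\nu$ be a distribution on a sample, and let $h(A)$ be positive weights. Once the attributes have been coded into finitely many categories, the following is an LP in the coefficients of a score $f$:

$$\text{Maximize}\quad E_\nu[\,h\,y\,f\,] \tag{1}$$

subject to

$$-1\le h(A)f(A)\le 1\qquad\text{for } A \text{ in the support of }\nu. \tag{2}$$

The product $yf$ is Glover's net internal deviation. Thus (1) is the weighted sum that appears in a biased normalization, although we do not require the two groups to receive equal total weight. Our task is to choose $\nu$ and $h$.

### Theorem 1

There is an absolute constant $C$ with the following property. Let $k\ge 2C$ be an integer, let $0<\epsilon<1/2$, and suppose one of the following holds.

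- **(i)** The attributes are real and mutually independent. OPT is the infimum of the error rates of scores with monotone terms. Put $m=1$.
- **(ii)** The attributes take values in $\{1,\dots,m\}$, and any $k$ or fewer of them are independent. OPT is the least error rate of any score.

Then $(kmn/\epsilon)^{O(k)}$ observations and operations suffice to produce, with probability at least $0.9$, a classifier whose error rate is at most

$$k^{C}\,\mathrm{OPT}^{\,1-C/k}+\epsilon .$$

In case (i), the only operations on the raw data are comparisons between values of the same attribute.

A fixed $k\ge C\max(2,1/\alpha)$ gives the polynomial-time result announced above. In case (i), taking $k$ of order $\log(1/\epsilon)$ gives error $O(\mathrm{OPT}\log^C(1/\epsilon)+\epsilon)$ in time $(n/\epsilon)^{O(\log(1/\epsilon))}$.

## THE APPROXIMATION ISSUE

Without distributional assumptions, the known polynomial-time methods lose a factor nearly linear in $n$ (Kearns and Li, 1993). Under an average-case hardness assumption, no dimension-free guarantee is possible (Daniely, 2016).

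For arbitrary independent attributes, Blais, O'Donnell, and Wimmer (2010) attain $\mathrm{OPT}+\epsilon$ by polynomial regression. Their running time is $n^{\mathrm{poly}(1/\epsilon)}$, so its exponent grows as the desired error falls.

Time polynomial in both $n$ and $1/\epsilon$ has required more structure. Error $O(\mathrm{OPT})+\epsilon$ is attainable for hyperplanes through the origin under isotropic log-concave distributions (Awasthi, Balcan, and Long, 2017), and for all hyperplanes under the Gaussian (Diakonikolas, Kane, and Stewart, 2018).

Uniform binary attributes were handled only recently. Chandrasekaran et al. (2026) find a hyperplane with error about $\mathrm{OPT}^{1/25}+\epsilon$. Diakonikolas, Iakovidis, and Ma (2026) reach $O(\mathrm{OPT}\log^5(1/\mathrm{OPT}))+\epsilon$ with a decision list, and need quasi-polynomial time to obtain a comparable hyperplane. Their analysis uses light tails and a margin approximation theorem for the cube. Both papers also tolerate corrupted attribute vectors, which we do not consider. To our knowledge, no dimension-free bound in time polynomial in $n$ and $1/\epsilon$ was known for arbitrary independent attributes.

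Several ingredients below are borrowed.

- Diakonikolas, Iakovidis, and Ma observed that on the cube, the second-moment matrix of a large set of errors has few small eigenvalues, and they measured outliers in those directions. Lemma 4 extends this observation.
- Outlier removal and rescaling for noisy labels come from Blum et al. (1998) and Diakonikolas, Kane, and Tzamos (2021). Cohen (1997) used cutting planes with noisy labels.
- Our cells adapt the density-restoring partition of Göös, Pitassi, and Watson (2017).
- The final vote is smooth boosting (Impagliazzo, 1995; Servedio, 2003).

## DIFFICULTIES TO BE OVERCOME

Consider a single attribute. Let Group 2 consist of 100 points at $+1$, and let Group 1 consist of 100 points at $-1$ and one point at $1000$. The IP optimum is one error. But Group 1 has the larger mean, so Glover's unweighted normalization forces $x<0$, and every feasible solution makes at least 100 errors. The weights $h$ must prevent a few wrongly grouped points from carrying most of the deviation.

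With many attributes, three obstacles arise.

1. The points not yet well classified no longer have independent attributes.
2. On those points, the terms of the best score may nearly cancel, so that its extreme values are not visible in any one attribute.
3. Each rare category can produce extreme values of its own, and there are too many such categories to discard.

We meet the first obstacle by dividing the points into cells. We meet the other two by assigning scales both to points and to categories.

## MODEL PREPARATION AND SIMPLIFICATION

A *category* $a$ is a set of values of one attribute, and $1_a$ is its indicator. The categories of each attribute partition its values.

### Lemma 1

Let $0<\epsilon_1<1/2$. Under either hypothesis of Theorem 1, we can code the attributes into at most $d=\mathrm{poly}(mn/\epsilon_1)$ categories in all, with the following property. Let $P$ be the empirical distribution of a fresh sample of size $N\ge(mn/\epsilon_1)^{c_1k}$, where $c_1$ is an absolute constant. With overall probability at least $0.95$:

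- **(a)** Each category has frequency $\pi_a=P(a)\ge\theta$, where $\theta=\epsilon_1/(32d)$.
- **(b)** Some score $g$ on the categories has $1\le|g|\le(d+2)!$ and $\eta:=P(yg<0)\le\mathrm{OPT}+\epsilon_1$.
- **(c)** On coded attribute vectors, $P\le2P'$, where $P'$ is an exactly $k$-wise independent distribution with marginals $\pi_a$.

*Proof.* In case (ii), begin with the values as categories. In case (i), draw a preliminary sample, and use the observed values and the open intervals they determine. With polynomially many observations, all the intervals have probability at most $\epsilon_1/(4n)$, with probability $0.99$.

Still in case (i), fix a monotone score with error at most $\mathrm{OPT}+\epsilon_1/4$. Give each category an independent random representative, drawn from its conditional distribution. Replace the attributes by their representatives one at a time. When the other attributes are fixed, the classification is nonconstant on at most one interval. By independence, each replacement therefore changes it with probability at most $\epsilon_1/(4n)$. Hence some choice of representatives adds at most $\epsilon_1/4$ to the error.

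In both cases, use a second preliminary sample to estimate all category probabilities within $\epsilon_1/(16d)$. Merge each category whose estimate is below $\epsilon_1/(8d)$ into the most frequent category of its attribute. This adds at most $\epsilon_1/4$ to the error and preserves the independence hypothesis. The remaining categories have probability at least $2\theta$.

Chernoff bounds now give (a) and the bound on $\eta$. On the finite coded domain, the score can be shifted and scaled to have absolute value at least 1 without changing its classification. Cramer's rule, applied to these inequalities, gives such a score with $|g|\le(d+2)!$.

For (c) we use a correction of the kind found in Alon, Goldreich, and Mansour (2003). Let $\pi$ be the product of the empirical marginals. For a set $S$ of attributes put

$$\varrho_S(A)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\frac{P(A_{S'})}{\pi(A_{S'})}.$$

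These are the orthogonal components of the density $P/\pi$. By Chernoff bounds, all ratios with $|S'|\le k$ are within $(2n+2)^{-k}$ of 1. Thus $\varrho=\sum_{0<|S|\le k}\varrho_S$ satisfies $|\varrho|\le1$. The distribution $P'=\frac12P+\frac12(1-\varrho)\pi$ has no components of orders $1,\dots,k$, which proves (c). ∎

Fix a target error $0<\rho\le1$, assume $k\ge10$, and put

$$K=\lfloor k/5\rfloor,\qquad p=2K,\qquad \kappa=\lceil(8/\rho)^{1/K}\rceil .$$

A *centered score* has the form $u=\sum_au_a(1_a-\pi_a)$. Its *size* is $(\sum_a\pi_au_a^2)^{1/2}$. Bernstein's inequality gives an absolute integer $c_0\ge1$ such that, under independence,

$$\|u\|_p\le c_0ps\quad\text{whenever the size of $u$ and all $|u_a|$ are at most $s$.} \tag{3}$$

Since $p$ is even, $p$-wise independence suffices. Put $\Gamma_0=c_0p\kappa$ and $\Gamma=\Gamma_0^7$. Then $\Gamma\ge8^7$.

A *pattern* $I$ is a set of categories from distinct attributes. We identify it with the set of points lying in all of them, and write $\pi(I)=\prod_{a\in I}\pi_a$. Suppose we are given a measure $\mu\le P$ of total mass at least $\rho$.

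### Method to Form Cells

1. If the remaining mass of $\mu$ is below $\rho/2$, stop.
2. Among patterns with $|I|\le K+1$, choose one that maximizes $\mu(I)/(\pi(I)\kappa^{|I|})$. Let $\nu_0=\mu(\cdot\mid I)$, and remove the points of $I$ from $\mu$. Call the attributes outside $I$ *free*.
3. While an undeleted category $a$ of a free attribute has remaining $\nu_0$-mass below $\pi_a/(16\Gamma_0^2)$, delete it and its points.
4. The surviving points form a *cell*. Let $\nu$ be $\nu_0$ conditioned on the cell, and return to Step 1.

### Lemma 2

There are at most $(d+1)^K$ cells. Each has $\mu$-mass at least $\frac38\rho\theta^K$, and together they have mass at least $\frac38\rho$. For each cell, $|I|<K$ and

$$\nu\le\tfrac43\nu_0\le\kappa^KP'(\cdot\mid I).$$

*Proof.* In Step 2 the empty pattern has value at least $\rho/2$. A pattern with $|I|\ge K$ has value at most $2\kappa^{-K}\le\rho/4$. Hence the chosen pattern has $|I|<K$ and $\mu(I)\ge\rho\pi(I)/2$. It follows that

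$$\nu_0\le(4/\rho)P'(\cdot\mid I)\le\tfrac12\kappa^KP'(\cdot\mid I).$$

No pattern is chosen twice. It remains to show that Step 3 deletes $\nu_0$-mass at most $1/4$.

Suppose this holds before some deletion. Mass at least $1/2$ then survives that deletion. Let $\Lambda$ be the sum of $\pi_a$ over all categories now deleted. If $\Lambda\ge1$, consider the centered score with coefficient $\Lambda^{-1/2}$ on these categories. By (3) and the bound on $\nu_0$, its mean absolute value under $\nu_0$ is at most $\Gamma_0$. It equals $-\sqrt\Lambda$ on the survivors. Hence $\Lambda\le4\Gamma_0^2$ in all cases, and the deleted mass is at most $\Lambda/(16\Gamma_0^2)\le1/4$. ∎

Until the end of the next section we work in one cell. Expectations and norms refer to $\nu$, and "category" means an undeleted category of a free attribute.

### Lemma 3

- **(a)** For categories $a\ne a'$, we have $\pi_a/\Gamma\le\nu(a)\le\Gamma\pi_a$ and $\nu(a'\mid a)\le\Gamma\pi_{a'}$.
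- **(b)** A centered score $u$ of size at most 1 satisfies $E|u|\le\Gamma$ and $\|u\|_4\le\Gamma\max(1,\max_a|u_a|)$. If $u_a=0$, it also satisfies $E[\,|u|\mid a]\le\Gamma$.
- **(c)** Let $G_a\in\mathbb R^D$ satisfy $\sum_a\pi_aG_aG_a^{T}\preceq \mathrm{Id}$. Let $X_i=\sum G_a(1_a-\pi_a)$, summed over the categories of attribute $i$. Then
$$E\Big|\sum_{i\ne l}X_i\cdot X_l\Big|\le20\Gamma^2D^{7/8}.$$

*Proof.* Maximality in Step 2 gives $\nu_0(a)\le\kappa\pi_a$ and $\nu_0(a\cap a')\le\kappa^2\pi_a\pi_{a'}$. Step 3 gives $\nu(a)\ge\pi_a/(16\Gamma_0^2)$. Together with Lemma 2, these prove (a), even with $\Gamma_0^6$ in place of $\Gamma$.

Under $P'(\cdot\mid I)$ the free attributes are $(2p+1)$-wise independent. Passing from that distribution to $\nu$ multiplies a $p$-norm by at most $\kappa^{1/2}$. Thus (3) gives the fourth-moment bound in (b).

For the conditional bound, divide $u$ into three parts.

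- The terms from the attribute of $a$ sum to at most 1 in absolute value on $a$.
- The other terms with $|u_{a'}|>1$ contribute at most $\sum|u_{a'}|(\nu(a'\mid a)+\pi_{a'})\le\Gamma_0^6+1$.
- The rest contribute at most $\Gamma_0^2$, by (3) and the inequality $\nu(\cdot\mid a)\le16\Gamma_0^2\kappa^KP'(\cdot\mid I,a)$.

The total is at most $\Gamma$. The unconditional bound follows from the same division by coefficient magnitude.

For (c), let $S$ be a uniformly random set of free attributes, with complement $\bar S$, and put $X_S=\sum_{i\in S}X_i$. The sum in (c) is four times the average of $X_S\cdot X_{\bar S}$. Call $a$ *large* if $|G_a|>D^{1/8}$. Write $X=X'+X''$, where $X''$ collects the large categories. Then

$$X_S\cdot X_{\bar S}=X'_S\cdot X'_{\bar S}+X_S\cdot X''_{\bar S}+X''_S\cdot X'_{\bar S}.$$

The $p$th moment of the first product is the same under $P'(\cdot\mid I)$ as under full independence. Apply (3) with $X'_{\bar S}$ fixed, and then apply it to each coordinate of $X'_{\bar S}$. This bounds the $p$-norm by $(c_0pD^{1/8})^2D^{1/2}$. Under $\nu$, the first product therefore has mean absolute value at most $\Gamma^2D^{3/4}$.

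Since $\sum\pi_a|G_a|^2\le D$, we have $\sum_{\text{large}}\pi_a|G_a|\le D^{7/8}$. The centered score $G_a\cdot X_S$ has size at most $|G_a|$. Summing over large categories of attributes in $\bar S$, parts (a) and (b) give

$$E|X_S\cdot X''_{\bar S}|\le\sum_a\Big(\nu(a)E[\,|G_a\cdot X_S|\mid a]+\pi_aE|G_a\cdot X_S|\Big)\le2\Gamma^2D^{7/8}.$$

The third product obeys the same bound. ∎

For a set $T$ of categories, write $\nu[T]=\sum_{a\in T}\nu(a)$. Part (a) implies

$$E\Big(\sum_{a\in T}1_a\Big)^2\le\nu[T]+\Gamma^2\nu[T]^2. \tag{4}$$

## THE REWEIGHTED NORMALIZATION

A *schedule* consists of an integer base level $j$, an integer level $j_a\ge j$ for each category, and an integer level $J(A)\ge j$ for each point. We require $J(A)\ge j_a$ whenever $A$ lies in $a$. The associated weights are

$$h(A)=2^{-J(A)}.$$

For $s\ge j$ put

$$H_s=\{A:J(A)>s\},\qquad T_s=\{a:j_a>s\},\qquad F_s=\nu(H_s)-\tfrac12\nu[T_s].$$

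Categories in $T_j$ are *raised*, and the others are *basic*. Let $\beta=\Gamma^{-3}$. The schedule is *balanced* if

$$\nu(H_j)\le\beta\qquad\text{and}\qquad\nu(J=j_a\mid a)\ge\tfrac12\ \text{ for every }a.$$

The function $\sum_{a\in T_s}1_a$ vanishes outside $H_s$. By Cauchy–Schwarz and (4), $\nu[T_s]\le\nu(H_s)(1+\Gamma^2\nu[T_s])$. Consequently

$$\nu(H_s)\le12\beta\quad\Longrightarrow\quad\nu[T_s]\le\tfrac43\nu(H_s)\ \text{ and }\ F_s\ge\tfrac13\nu(H_s). \tag{5}$$

In particular, the raised categories of a balanced schedule have $\sum\pi_a\le1/2$.

Put $c=2^jh$ and $c_a=2^{j_a}h$, so that $c\le1$ and $c_a1_a\le1$. Define a vector $\psi(A)$ by

$$\psi_0=c,\qquad\psi_a=\frac{c\,(1_a-\pi_a)}{\sqrt{\pi_a}}\ \ (a\text{ basic}),\qquad\psi_a=\frac{c_a1_a}{\sqrt{\pi_a}}\ \ (a\text{ raised}).$$

On the cell, each weighted score $hf$ is a linear function of $\psi$. Let $\Sigma=E\psi\psi^T$ and $\lambda=1/(4\Gamma)$. The next lemma shows that near cancellation can occur in only a few directions, however many categories there are.

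### Lemma 4

For a balanced schedule, $\Sigma$ has at most $\Gamma^{32}+1$ eigenvalues in $(0,\lambda)$.

*Proof.* Suppose there are $D+1$, with $D\ge1$. Let $n'$ be the number of free attributes. The indicators of each attribute sum to 1 on the cell, so the kernel of $\Sigma$ has dimension at least $n'$. Hence $v^T\Sigma v\le\lambda|v|^2$ on a subspace of dimension $n'+D+1$.

Impose $v_0=0$. For each free attribute, also impose $\sum\sqrt{\pi_a}\,v_a=0$, summed over its basic categories. At least $D$ dimensions remain. Choose orthonormal $v^1,\dots,v^D$ there, and set $G_a=(v^1_a,\dots,v^D_a)/\sqrt{\pi_a}$. Then $\sum\pi_aG_aG_a^T=\mathrm{Id}$. The centering terms cancel, so

$$E\Big|\sum_ac_a1_aG_a\Big|^2\le\lambda D.$$

Expand the square. By balance, the diagonal terms total at least $\frac12\sum\nu(a)|G_a|^2\ge D/(2\Gamma)$.

Form $X_i$ as in Lemma 3(c) from the basic categories alone. Pairs of distinct basic categories contribute $c^2\sum_{i\ne l}X_i\cdot X_l$, whose mean absolute value is at most $20\Gamma^2D^{7/8}$.

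Pairs containing a raised category contribute in absolute value at most

$$2\sum_{a\text{ raised}}\nu(a)\Big(E\Big[\,\Big|G_a\cdot\sum_iX_i\Big|\ \Big|\ a\Big]+\sum_{a'\ne a\text{ raised}}\nu(a'\mid a)\,|G_a\cdot G_{a'}|\Big).$$

By Lemma 3 and Cauchy–Schwarz, each of the two inner terms is at most $\Gamma|G_a|$. The whole expression is therefore at most $4\Gamma^2\sum_{\text{raised}}\pi_a|G_a|\le4\Gamma^2\sqrt D$.

It follows that $D/(4\Gamma)\le24\Gamma^2D^{7/8}$, and hence $D\le\Gamma^{32}$. ∎

To measure how far a point extends in these directions, put

$$Q=\big(\mathrm{Id}+(2\Sigma/\lambda)^d\big)^{-1},\qquad\ell(A)=\psi^TQ\,\Sigma^{+}Q\,\psi,$$

where $\Sigma^+$ is the pseudoinverse. Each eigenvalue in $(0,\lambda)$ contributes at most 1 to $E\ell$, and each larger one contributes at most $4^{-d}$. Thus $E\ell\le\Gamma^{33}$.

Let $\delta=\Gamma^{-19}$. Suppose $\|hf\|_2\le\delta$, and write $hf=w\cdot\psi$ with $w$ in the range of $\Sigma$. Split $w=Qw+v$. Cauchy–Schwarz bounds $|Qw\cdot\psi|$ by $\delta\sqrt\ell$. Also $(\mathrm{Id}-Q)^2\preceq2\Sigma/\lambda$, so $|v|^2\le2\delta^2/\lambda$. Therefore

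$$\|hf\|_2\le\delta\quad\Longrightarrow\quad|hf-v\cdot\psi|\le\delta\sqrt\ell\ \text{ on the cell, for some }v\text{ with }|v|\le\tfrac12. \tag{6}$$

### Method to Revise the Weights

Begin with all levels equal to $j_0=\lceil\log_2(d+2)!\rceil$. This schedule is balanced. One revision consists of the following steps.

1. Compute $\omega(A)=\delta\sqrt{\ell(A)}/h(A)$. Then lower every level by 1.
2. Raise each $J(A)$, if necessary, until $2^{J(A)}\ge\omega(A)$.
3. While some category has $\nu(J=j_a\mid a)<1/2$, increase $j_a$ by 1, and raise the points of $a$ that now lie below $j_a$ to that level.
4. While $\nu(H_j)>\beta$, increase $j$ by 1, and raise all points and categories that now lie below $j$ to that level.

Step 4 can undo the descent made in Step 1. The next lemma shows that on average it undoes at most half.

### Lemma 5

Each revision ends with a balanced schedule. After $t$ revisions, $j\le j_0-t/2$.

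*Proof.* Consider the potential

$$\Phi=\tfrac13\beta j+\sum_{s\ge j}F_s.$$

Step 1 lowers $\Phi$ by $\beta/3$. Step 2 raises a point by $\lceil\log_2(2\delta\sqrt\ell)\rceil_+\le4\delta^2\ell$ levels. It therefore increases $\Phi$ by at most $4\delta^2\Gamma^{33}\le\beta/6$. Afterward, $F_s\le\nu(H_s)\le2\beta$ for every $s\ge j$.

Suppose Step 3 raises $a$ from level $s$. This adds less than $\nu(a)/2$ to $\nu(H_s)$ and exactly $\nu(a)$ to $\nu[T_s]$. Thus $F_s$ falls, and no other term of $\Phi$ changes.

More than half of $a$ was already in $H_s$, so $\nu(H_s)$ at most doubles. If it was at most $6\beta$, then (5) applies afterward and gives $\nu(H_s)\le3F_s\le6\beta$. This bound therefore holds throughout Step 3. The step terminates because it never increases the greatest level.

Each pass of Step 4 changes $\Phi$ by $\beta/3-F_j$, which is negative by (5). It also preserves the condition established in Step 3. The final schedule is therefore balanced.

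Each revision thus lowers $\Phi$ by at least $\beta/6$. Initially $\Phi=\beta j_0/3$, and after each revision $\Phi\ge\beta j/3$ by (5). ∎

Put $Z=5d/\theta$ and $\gamma_0=\Gamma^{-64}/Z$.

### Theorem 2

Suppose a score $g$ with $1\le|g|\le(d+2)!$ has $\nu(yg<0)\le\Gamma^{-134}$. Then, for one of the schedules obtained after at most $2(j_0+\log_2Z)$ revisions, the LP (1)–(2) has value at least $\gamma_0$.

*Proof.* The plan is to show that, as long as the LP value is small, $2^j$ remains a valid scale for $g$. This cannot continue, because $j$ falls while $|g|\ge1$.

*Unreliable categories.* Put $\zeta=\Gamma^{-134}$. Let $T$ consist of the categories with $\nu(yg<0\mid a)>1/32$. Cauchy–Schwarz and (4) give

$$\nu[T]/32\le\sqrt{\zeta\,(\nu[T]+\Gamma^2\nu[T]^2)},$$

so $\nu[T]\le2048\zeta$. Let $B$ contain the observations that have $yg<0$ or lie in a category of $T$. By Lemma 3(a),

$$\nu(B)\le\Gamma^{-133},\qquad\nu(B\mid a)\le\tfrac1{16}\ \ (a\notin T),\qquad\sum_{a\in T}\pi_a\le1. \tag{7}$$

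Say that a schedule *covers* $g$ if some score $f$ agrees with $g$ at all points of the cell outside the categories of $T$, and on the cell

$$hf=r+\sum_av_a\psi_a,\qquad|r(A)|\le3,\qquad\sum_av_a^2\le1. \tag{8}$$

Here $r$ may be any function. The initial schedule covers $g$, with $f=g$ and $v=0$.

Equation (8) implies $|hf|\le Z$. Some observation lies outside both $B$ and $H_j$, and there $|hf|\ge2^{-j}$. Thus a covering schedule has $j\ge-\log_2Z$. By Lemma 5, it suffices to prove that if a schedule covers $g$ and its LP value is below $\gamma_0$, then the revised schedule covers $g$.

For each $a\in T$, subtract $v_a2^{j_a}1_a/\sqrt{\pi_a}$ from $f$, and absorb the leftover centering terms into $r$. By (7), we may now assume $v_a=0$ on $T$ and $|r|\le4$. The bound $|hf|\le Z$ still holds, and $yf>0$ outside $B$. Put $u_a=v_a/\sqrt{\pi_a}$.

*No coefficient is large.* Fix $a\notin T$, and on $a$ write $hf=c_au_a+R$. The remainder $R$ has four parts:

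- the function $r$;
- a possible centering term for $a$, of absolute value at most 1;
- $c$ times a centered score of size at most 1 that omits $a$;
- the terms from the other raised categories.

Lemma 3 bounds the conditional mean absolute value of each of the last two parts by $\Gamma$. Hence $E[\,|R|\mid a]\le3\Gamma$.

Suppose $|u_a|>24\Gamma$, and let $\sigma$ be the sign of $u_a$. Outside $B$, the event $y\ne\sigma$ forces $c_a\le|R|/|u_a|$. Balance and (7) now give

$$E[y\sigma c_a\mid a]\ge\frac12-\frac2{16}-\frac{6\Gamma}{|u_a|}\ge\frac18.$$

The score $\sigma2^{j_a}1_a$ satisfies (2) and has value at least $\nu(a)/8\ge\gamma_0$, contrary to assumption. Hence every $|u_a|\le24\Gamma$.

*The weighted score is small.* Apply Lemma 3(b) to the basic part of (8). Apply it also to $\sum_{\text{raised}}|u_a|1_a$, which is a centered score plus a constant at most 1. This gives $\|hf\|_4\le\Gamma^3$.

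Suppose $\|hf\|_2>\delta$. Hölder's inequality gives

$$\|hf\|_1\ge\|hf\|_2^3/\|hf\|_4^2\ge\Gamma^{-63}.$$

Therefore

$$E[hyf]\ge\|hf\|_1-2\sqrt{\nu(B)}\,\|hf\|_2\ge\tfrac12\Gamma^{-63}.$$

Then $f/Z$ is feasible with value at least $\gamma_0$, again contrary to assumption. So $\|hf\|_2\le\delta$.

*The revised schedule covers $g$.* Take a new vector $v$ from (6), and mark the revised schedule with primes. We have $j'\ge j-1$, $j'_a\ge j_a-1$ and $h'\omega\le1$. Set $v'_a=2^{j_a-j'_a}v_a$, so that $\sum(v'_a)^2\le1$.

The functions $v\cdot\psi/h$ and $\sum_av'_a\psi'_a/h'$ have the same indicator coefficients. Their difference is the constant

$$2^jv_0+\sum_a\pm\,2^{j_a}\sqrt{\pi_a}\,v_a,$$

where the sum is over categories that are basic in exactly one of the two schedules. These categories have $j_a\le j'+1$ and $\sum\pi_a\le1$. The constant is therefore at most $2^{j'+1}$ in absolute value. Together with (6), this gives

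$$\Big|h'f-\sum_av'_a\psi'_a\Big|\le h'\omega+h'\,2^{j'+1}\le3,$$

which is (8) for the revised schedule. ∎

## A SUCCESSIVE GOAL PROCEDURE

We now combine the LP solutions, reducing the emphasis on a point as its classification becomes secure. Let $\gamma$ be the largest reciprocal of an integer that does not exceed $\frac38\rho\theta^K\gamma_0$.

### Method to Reach Sample Error Below ρ

1. Set $V=0$.
2. Put $w=\min(1,\max(0,1-\gamma yV))$. If $E_Pw<\rho$, stop and classify by the sign of $V$.
3. Form the cells of $\mu=wP$. In each cell, solve (1)–(2) for the schedules of Theorem 2. If no LP has value at least $\gamma_0$, report failure.
4. Take an LP solution $f$ of value at least $\gamma_0$. For $0\le s\le1$, let $\chi$ equal the sign of $f$ where $|hf|>s$ within its cell, and 0 elsewhere. Choose $s$ to maximize $E_\nu[y\chi]$. Add $\chi$ to $V$ and return to Step 2.

### Proof of Theorem 1

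*Number of iterations.* The average of $E_\nu[y\chi]$ over $s\in[0,1]$ is $E_\nu[hyf]$. By Lemma 2, the chosen rule has $E_P[wy\chi]\ge\gamma$. Let

$$\varphi(z)=\int_z^\infty\min(1,\max(0,1-s))\,ds.$$

The derivative of $\varphi$ is 1-Lipschitz. Each iteration therefore lowers $E_P\varphi(\gamma yV)$ by at least $\gamma^2-\gamma^2/2$. This quantity starts at $1/2$ and is nonnegative, so there are at most $\gamma^{-2}$ iterations. Misclassified points have $w=1$. A successful run thus has sample error below $\rho$.

*Success.* Take $g$ and $\eta$ from Lemma 1. The cells have total mass at least $\frac38\rho$, so one of them has $\nu(yg<0)\le3\eta/\rho$. By Theorem 2, failure is impossible if $3\eta\le\rho\Gamma^{-134}$. From the definition of $\Gamma$, this holds whenever

$$\eta\le k^{-C_1}\rho^{\,1+C_1/k},$$

where $C_1\ge5$ is an absolute constant.

Run the method for each power of two $\rho$ in $[\epsilon/8,1]$, and keep the successful run with the smallest $\rho$. Its sample error is at most

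$$2k^{C_1}\eta^{\,1-C_1/k}+\epsilon/4.$$

If no run succeeds, this bound exceeds 1 and any classifier will do. Set $C=C_1+1$ and $\epsilon_1=(\epsilon/(8k^{C_1}))^2$. Since $k\ge2C$ and $\eta\le\mathrm{OPT}+\epsilon_1$, the bound is at most $k^C\mathrm{OPT}^{1-C/k}+\epsilon/2$.

*Computation.* We have $1/\gamma=(kmn/\epsilon)^{O(k)}$. Each point in a cell has $\nu$-mass at least $\gamma/N$, so $\ell\le N/\gamma$ there. A revision therefore increases the greatest level by $O(\log(N/\gamma))$.

The function $\omega^2$ is a quadratic polynomial in the indicators. Its coefficients are rational, because $\Sigma$ is diagonally similar to a rational matrix and the factors $\sqrt{\pi_a}$ cancel. Only integer levels pass from one revision to the next. Hence all calculations can be made exactly, with numbers of $\mathrm{poly}(d,\log(N/\gamma))$ bits.

*New observations.* A cell is specified by its pattern, the earlier patterns and its deleted categories. Its levels extend to new points by the recursion

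$$J'(A)=\max\Big(J(A)-1,\ \lceil\log_2\omega(A)\rceil,\ j',\ \max_{a:\,A\in a}j'_a\Big).$$

The classifier can therefore be evaluated efficiently at any point. It has a description of $S=(kmn/\epsilon)^{O(k)}(\log N)^{O(1)}$ bits.

Choose $N=(kmn/\epsilon)^{O(k)}$ large enough for Lemma 1 and for $N\ge100S/\epsilon^2$. The coding was fixed before this sample was drawn. Hoeffding's inequality and a union bound over descriptions show that, with probability at least $0.95$, the population error exceeds the sample error by at most $\epsilon/2$. ∎

## A LINK TO THE IP OPTIMUM THROUGH A SINGLE HYPERPLANE

With light tails, categories are unnecessary, and each biased normalization can serve as a cutting plane. Write $\phi=(1,A)$, so that a hyperplane is given by a vector $x\in\mathbb R^{n+1}$. Let $c_2=1/2500$.

### Theorem 3

Let $P$ be uniform on $N$ points with rational coordinates, grouped arbitrarily. Suppose $0<\rho\le1$ and an integer $L\ge1$ satisfy the following conditions.

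- **(a)** $E_P[(u\cdot A)^2;\ (u\cdot A)^2>L]\le c_2\rho$ for every unit vector $u$.
- **(b)** $P(|\Pi A|^2<L/2)\le\rho/4$ for every orthogonal projection $\Pi$ of rank $L$.

If some hyperplane misclassifies at most $c_2\rho N/L$ points, then a hyperplane misclassifying fewer than $\rho N$ points can be found in time polynomial in the input length.

*Proof.* Let $B$ be the set misclassified by the given hyperplane. Let $\mathcal X$ consist of the vectors with $|x|\le W$ and $y\,x\cdot\phi\ge1$ outside $B$. By Cramer's rule, we can choose $W$ of polynomial bit length so that $\mathcal X$ contains a unit ball.

We apply the ellipsoid method (Grötschel, Lovász, and Schrijver, 1988). At a trial vector $\bar x$, let $M=\{y\,\bar x\cdot\phi\le0\}$. If $P(M)<\rho$, stop. Otherwise let $E$ denote averaging over $M$. We shall find weights $h>0$ with $E[hy\,x\cdot\phi]>0$ for every $x\in\mathcal X$. Since $\bar x$ violates this inequality, it is a valid cut. The method must then stop after polynomially many trials.

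*Finding the weights.* We use a regularized form of the scatter iteration of Kent and Tyler (1991). Put $\tau=1/(4W^2)$. For $U\succeq0$ define

$$q=\frac1{1+\phi^TU\phi/(3L)},\qquad\Sigma=E[q\phi\phi^T]+\tau\,\mathrm{Id},\qquad Y=8\,\mathrm{Id}+U.$$

Start with $U=0$, and stop when $\Sigma^{-1}\preceq2Y$. Otherwise replace $U$ by the positive part $U'$ of $\Sigma^{-1}-8\,\mathrm{Id}$, and then halve it as often as necessary to obtain $Eq\ge1/2$.

When $Eq\ge1/2$, condition (b) gives $E[q|\Pi A|^2]\ge L/8$ for every $\Pi$ of rank $L$. Any subspace of dimension $L+1$ contains one of dimension $L$ with zero constant coordinate. Thus $\Sigma$ has at most $L$ eigenvalues below $1/8$, and $U'$ has rank at most $L$.

Consider the potential

$$\Psi(U)=3L\,E\ln(1/q)+\tau\operatorname{tr}U-\ln\det(\mathrm{Id}+U/8).$$

It starts at 0 and is never below $-(n+1)\ln(1/\tau)$. A halving lowers the first term by at least $\frac32L(1-Eq)\ge\frac34L$, and raises the last by at most $L\ln2$. So halving does not increase $\Psi$.

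With $\Sigma$ fixed, $U'$ minimizes $\operatorname{tr}(U\Sigma)-\ln\det Y$ over $U\succeq0$. Concavity of the logarithm and first-order optimality give

$$\Psi(U)-\Psi(U')\ge\sum_s(s-1-\ln s),$$

where $s$ ranges over the eigenvalues of $(8\,\mathrm{Id}+U')^{-1}Y$. Since $8\,\mathrm{Id}+U'\succeq\Sigma^{-1}$, failure of the stopping test gives some $s<1/2$. The decrease then exceeds $1/6$, so the iteration stops after polynomially many steps. Computing a factor of $U'$, with at most $L$ columns, to polynomially many bits preserves a decrease of $1/7$.

*Validity of the cut.* Let $x\in\mathcal X$ and $z=\sqrt q\,|x\cdot\phi|$. The set $B$ occupies a fraction at most $c_2/L$ of $M$. Hence $Ez^2\ge1/4\ge\tau|x|^2$. Rescale $x$ so that $Ez^2=1$. Then $x^T\Sigma x\le2$.

Put $v=Y^{-1}x$. The stopping test gives $v^TYv\le4$. In the decomposition $x=Uv+8v$, we therefore have $\sqrt q\,|Uv\cdot\phi|\le2\sqrt{3L}$ and $|8v|\le6$. By (a),

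$$z\le16\sqrt L+R,\qquad\text{where }R\ge0\text{ and }ER^2\le36c_2.$$

It follows that $1=Ez^2\le16\sqrt L\,Ez+1/2$, so $Ez\ge1/(32\sqrt L)$. Cauchy–Schwarz also gives $E[z;B]\le22c_2/\sqrt L$.

Choose $h$ to be a power of two between $\sqrt q/2$ and $\sqrt q$. Then

$$E[hy\,x\cdot\phi]\ge\tfrac12Ez-\tfrac32E[z;B]\ge\frac{1/64-33c_2}{\sqrt L}>0.\qquad∎$$

### Corollary

Suppose the attributes are independent and rational-valued, with mean 0, variance 1 and subgaussian norms bounded by a constant. From $\mathrm{poly}(n/\epsilon)$ observations we can find, with probability $0.9$, a hyperplane with error

$$O(\mathrm{OPT}\log(2/\mathrm{OPT}))+\epsilon,$$

where OPT refers to hyperplanes. The time is polynomial in the encoding length of the sample.

*Proof.* In the population, unit linear forms have subgaussian tails. The Hanson–Wright inequality gives $\Pr(|\Pi A|^2<L/2)\le2e^{-\Omega(L)}$ (Rudelson and Vershynin, 2013). Thus (a) and (b) hold with room to spare for $L=O(\log(2/\rho))$.

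Quadratic inequalities have Vapnik–Chervonenkis dimension $O(n^2)$, so uniform convergence transfers (b) to the sample for all $\rho\ge\epsilon/8$. It also transfers (a), on integrating tail probabilities up to $\max|A|^2$, which is $O(n\log(nN))$ with high probability. The same uniform convergence applies to the error rates of hyperplanes.

Apply Theorem 3 for each power of two $\rho\in[\epsilon/8,1]$, abandoning any run that exceeds its time bound, and keep the best hyperplane. ∎

## CONCLUSIONS

For independent attributes, biased normalizations and successive goals lead to a global, dimension-free comparison with the best hyperplane. Theorem 1 needs no assumption on the individual attributes. Theorem 3 adds conditions on tails and projections, and returns a solution of the original form. The constants in Theorem 1 are very large, and we make no claim of practical efficiency.

In case (ii), the loss of order $1/k$ in the exponent cannot be removed without progress on the distribution-free problem. To see this, take any population on $\{0,1\}^n$ and a field of size $q=O(n+k)$ with at least $n+k$ elements. Evaluate a uniformly random polynomial of degree below $k$ at $n+k$ distinct places. Retain $k$ of the values as new attributes, and add the others to the original attributes. The resulting attributes are $k$-wise independent.

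Keep the original group when the polynomial is zero, and assign Group 2 otherwise. A score can recognize the second event from the $k$ new attributes, so the new optimum is at most $q^{-k}\mathrm{OPT}$. For fixed $k$, a guarantee $O(\mathrm{OPT}^{1-\alpha})+\epsilon$ in case (ii) would therefore give $O(n^{k\alpha}\mathrm{OPT}^{1-\alpha})+\epsilon$ for every binary population. If $\alpha<1/(k+1)$, this would tolerate error rates polynomially larger than $1/n$, which no polynomial-time method known to us does.

Two questions remain for arbitrary, fully independent attributes. One is whether a constant factor is attainable in polynomial time. The other is whether a single hyperplane can be found with the guarantee of Theorem 1 relative to the best hyperplane.
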